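# Simultaneous confidence bands for nonparametric regression with missing covariates and no model for the selection probability

Claude

*Autonomous unpublished manuscript*

*Abstract:* Cai, Gu, Wang and Wang obtained a Gumbel limit and a simultaneous confidence band for a regression function whose covariate is missing at random. They require a correct parametric model for the selection probability and more than six error moments. We construct a band with the same limit law and the same asymptotic width that uses no such model and needs only more than three moments. Under a tail condition, the selection probability may be any measurable function bounded away from zero, and the error density may be nowhere continuous, provided that the critical points of the regression function are nondegenerate. A bootstrap version has polynomially small coverage error, uniformly over the model. Lower bounds show that the thresholds in our moment and smoothness conditions are sharp, and that the condition on critical points cannot be dropped.

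*Key words and phrases:* Maximal deviation, Missing at random, Oracle efficiency, Post-stratification, Simultaneous confidence band.

## 1. Introduction

Questions about the overall shape of a regression curve, such as whether it is linear or monotone, concern all of its values at once. A simultaneous confidence band (SCB) answers them with a single error probability.

Let $(X_i,Y_i,\delta_i)$, $1\le i\le n$, be independent copies of $(X,Y,\delta)$, where $X\in[a,b]$ and
$$
Y=m(X)+\varepsilon,\qquad E(\varepsilon|X)=0,\qquad \operatorname{var}(\varepsilon|X)=\sigma^2(X).
$$
The response is always recorded, while $X$ is recorded only if $\delta=1$. The covariate is missing at random, that is, $P(\delta=1|X,Y)=\pi(Y)$.

For complete data, Johnston (1982) and Härdle (1989) derived SCBs from the extreme value theory of Bickel and Rosenblatt (1973). Chernozhukov et al. (2014) developed bootstrap bands with polynomially small coverage error.

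For missing covariates, Wang et al. (1998) studied inverse probability weighted local linear estimators at a fixed point. Efromovich (2011) gave a rate-minimax series estimator, and also considered confidence bands and the estimation of $\pi$. The closest work to ours is Cai et al. (2020), who found the Gumbel limit of the maximal deviation of the weighted local linear estimator. They assume that $\pi$ is twice differentiable and belongs to a known parametric family, and that $\varepsilon$ has more than six moments. Cai and Wang (2023) treated the variance function. Al-Sharadqah and Mojirsheibani (2018) allowed a nonparametric, twice differentiable selection probability in the different problem of missing responses.

Related results concern conditional treatment effects. The bands of Lee et al. (2017) and Fan et al. (2022) need a correct parametric nuisance model or convergence rates for the nuisance estimators. Robins and Ritov (1997) showed that uniformly consistent estimation can be impossible when neither nuisance function is regular. Kennedy et al. (2024) found how much nuisance smoothness the oracle rate requires.

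In this paper, we remove the parametric model from the theorem of Cai et al. (2020). One estimator has their limit law and their asymptotic variance in each of three situations.

* (a) $\pi$ has bounded variation on unit intervals, and $\varepsilon$ has more than three moments. This includes all distributions allowed by Cai et al. (2020).
* (b) The Hölder exponents in $y$ of $\pi(y)$ and $f_{X|Y}(x|y)$ add up to more than $2/5$. Either may be zero.
* (c) The critical points of $m$ are nondegenerate, and the density of $(X,\varepsilon)$ is differentiable in its first argument. No continuity is required of $\pi$ or of the error density.

Cases (b) and (c) also use a tail condition. We know of no earlier result like (c). It avoids the obstruction of Robins and Ritov because the slope of $m$ converts smoothness in $x$ into smoothness in $y$. We prove a converse for each case.

Several ingredients are borrowed. The weights come from subclassification (Cochran (1968)), and a running median (Tukey (1977)) serves as a screen. The variance estimator uses augmented scores as in Robins et al. (1994), and the bootstrap follows Chernozhukov et al. (2014). The lower bounds use random signs as in Robins and Ritov (1997) and moment matching as in Lepski et al. (1999). Rough design densities were exploited in lower bounds for other problems by Aronow and Lopatto (2026) and Hou and Li (2026).

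Section 2 gives the method, the theorems and the choice of tuning parameters. Section 3 concludes. All proofs are in the Appendix.

## 2. Main Results

### 2.1 A new SCB for the mean function

Fix $a\le a_1<a_0<b_0<b_1\le b$. The band is built on $[a_0,b_0]$, and suprema in $x$ are over this interval unless stated otherwise. The estimator depends on an integer $k$, an exponent $\tau$ and a bandwidth $h$. Write $K_h(\cdot)=K(\cdot/h)/h$.

*Step 1 (weights).* Let $J=\lfloor n/k^2\rfloor$. Set aside the last $kJ-1$ observations as a pilot sample. Every $k$th of their ordered responses is a cut point, which divides the real line into strata $I_1,\dots,I_J$. Only the other $N=n-kJ+1$ observations are used below. Let $\hat\pi_i$ be the fraction of complete cases in the stratum that contains $Y_i$.

*Step 2 (cell means).* Divide $[a_1,b_1]$ into $\lceil n^\tau\rceil$ cells $Q_l$ of equal length $t$, with midpoints $x_l$. Put
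$$
\hat p_l=\frac1N\sum_{i=1}^N\frac{\delta_i}{\hat\pi_i}1(X_i\in Q_l),\qquad
(\bar X_l,\bar Y_l)=\frac1{N\hat p_l}\sum_{i=1}^N\frac{\delta_i}{\hat\pi_i}1(X_i\in Q_l)(X_i,Y_i).
$$

*Step 3 (screening).* Let $M_l$ be the median of $\bar Y_{l-k},\dots,\bar Y_{l+k}$. Put $\tilde Y_l=\bar Y_l$ if $|\bar Y_l-M_l|\le k^4(nt)^{-1/2}$, and $\tilde Y_l=M_l$ otherwise.

*Step 4 (smoothing).* With $\omega_l(x)=tK_h(x_l-x)$, let $\hat m(x)$ be the intercept $\beta_0$ of the minimizer of
$$
\sum_l\omega_l(x)\{\tilde Y_l-\beta_0-\beta_1(\bar X_l-x)\}^2 .
$$

To estimate the variance, define for each complete case
$$
\hat g_i(x)=\sum_l\omega_l(x)\hat p_l^{-1}(Y_i-\tilde Y_l)1(X_i\in Q_l).
$$
Let $\hat\theta_i(x)$ be the average of these values over the complete cases in the stratum of $Y_i$. Put
$$
\hat\psi_i(x)=\hat\theta_i(x)+\frac{\delta_i}{\hat\pi_i}\{\hat g_i(x)-\hat\theta_i(x)\},\qquad
\hat V(x)=\frac hN\sum_{i=1}^N\hat\psi_i^2(x).
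$$
Undefined ratios are set to zero. The studentized maximal deviation is
$$
T_n=\sup_x\,(Nh)^{1/2}\,|\hat m(x)-m(x)|\big/\hat V^{1/2}(x).
$$

In the following assumptions, $L\ge1$ and $q>2$ are constants.

**(A1)** $m\in C^{(2)}[a,b]$ with $|m|,|m'|,|m''|\le L$. The pair $(X,\varepsilon)$ has a density $f(x,e)$, and $L^{-1}\le f_X\le L$ on $[a_1,b_1]$.

**(A2)** $E(|\varepsilon|^q|X)\le L$ a.s., $\sigma^2\ge L^{-1}$ on $[a_1,b_1]$, and $\pi$ is measurable with $\pi\ge L^{-1}$.

**(A3)** $K\in C^{(1)}[-1,1]$ is a symmetric probability density that vanishes outside $(-1,1)$.

**(A4)** At least one of the following holds.

* (a) For every $r\ge1$, the total variation of $\pi$ on $[-r,r]$ is at most $Lr$.

* (b) $E(e^{|\varepsilon|/L}|X)\le L$, and there are $s_1,s_2\in[0,1]$ such that, for $x\in[a_1,b_1]$ and all $y\ne y'$,
$$
\begin{gathered}
|\pi(y)-\pi(y')|\le L|y-y'|^{s_1},\qquad f_{X|Y}(x|y)\le L(1+|y|)^L,\\
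|f_{X|Y}(x|y)-f_{X|Y}(x|y')|\le L(1+|y|+|y'|)^L|y-y'|^{s_2}.
\end{gathered}
$$

* (c) $E(e^{|\varepsilon|/L}|X)\le L$, the density $f(x,e)$ is continuously differentiable in $x\in[a,b]$, and
$$
f(x,e)+|\partial_xf(x,e)|\le L(1+|y|)^Lf_Y(y),\qquad y=m(x)+e. \tag{1}
$$
Moreover, for some nonempty set $\mathcal Z$ of at most $L$ points,
$$
|m'(x)|\ge L^{-1}\operatorname{dist}(x,\mathcal Z),\qquad x\in[a,b]. \tag{2}
$$

**(A5)** $h=n^{-\gamma+o(1)}$ and $nh^5\log n\to0$. Also $\tau\ge1/3$ and $\gamma<\tau<\min\{(1+\gamma)/2,\,1-2/q\}$. In case (b), $s_1+s_2>(1-\gamma)/2$. In case (c), $\tau=1/3$. Finally, $\log k/\log\log n\to\infty$ and $k\le n^{\epsilon_0}$, where $\epsilon_0>0$ is a small constant depending only on $q,\gamma,\tau,s_1,s_2$.

For the Gumbel limit only, we add:

**(A6)** The map $x\mapsto f(x,\cdot)$ is continuous from $[a_1,b_1]$ to $L^1(\mathbb R)$.

The assumptions of Cai et al. (2020) imply (A1), (A2), (A4)(a) and (A6). Indeed, their $\pi$ is Lipschitz, and (A6) follows from Scheffé's lemma. Their bandwidth exponents $\gamma\in[1/5,1/3]$ all satisfy (A5) with $\tau=2/5$. The requirement $K(\pm1)=0$ is also needed for their centering constant.

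Case (a) includes monotone functions and step functions with finitely many jumps. To illustrate the other cases, let $f_X\in C^{(1)}[a,b]$ be positive. If the errors are conditionally normal with a positive Lipschitz $\sigma(x)$, then (b) holds with $(s_1,s_2)=(0,1)$ for every $\pi$.

If instead $\varepsilon$ is independent of $X$, then (1) holds whenever $f_\varepsilon$ lies between two positive multiples of a normal density, however irregular it is. To see this, restrict the integral $f_Y(y)=\int f(u,y-m(u))\,du$ to $|u-x|\le(1+|y|)^{-1}$. Condition (2) holds, for some $L$, whenever $m'$ and $m''$ have no common zero. Such functions form an open dense subset of $C^{(2)}[a,b]$.

Below, $C$ and $c$ denote positive constants. They, and the constants in $O(\cdot)$ terms, are uniform over the distributions satisfying (A1), (A2) and (A4).

**Theorem 1.** *Under (A1)–(A5) there are random functions $\zeta_1,\dots,\zeta_N$, i.i.d. with mean zero given the pilot sample, such that with probability $1-O(k^{-1})$,*
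$$
\sup_x\Big|\hat m(x)-m(x)-\frac1N\sum_{i=1}^N\zeta_i(x)\Big|\le C\Big\{h^2+\frac{\log n}{k(nh)^{1/2}}\Big\}.
$$

The functions $\zeta_i$ are given in (A.7), and their variance is of order $1/h$. Let $\pi_0=3.14159\ldots$ and put
$$
\begin{gathered}
\lambda(K)=\int K^2,\qquad C(K)=\frac{\int (K')^2}{\lambda(K)},\qquad v(x)=\frac{E\{\varepsilon^2/\pi(Y)|X=x\}}{f_X(x)},\\
a_h=\Big\{2\log\frac{b_0-a_0}{h}\Big\}^{1/2},\qquad b_h=a_h+\frac1{2a_h}\log\frac{C(K)}{4\pi_0^2}.
\end{gathered}
$$

**Theorem 2.** *Under (A1)–(A6), for every $z\in\mathbb R$,*
$$
P\{a_h(T_n-b_h)\le z\}\to\exp(-2e^{-z}),
$$
*and $\sup_x|\hat V(x)-\lambda(K)v(x)|\to0$ in probability.*

**Corollary 1.** *Under (A1)–(A6), with $z_\alpha=-\log\{-\frac12\log(1-\alpha)\}$, the band*
$$
\hat m(x)\pm(Nh)^{-1/2}\hat V^{1/2}(x)\,(b_h+z_\alpha/a_h) \tag{3}
$$
*covers $m$ on $[a_0,b_0]$ with probability tending to $1-\alpha$.*

In the notation of Cai et al. (2020), $\lambda(K)v(x)=P(\delta=1)d(x)$. Since $N/n\to1$, the width of (3) is uniformly asymptotic to the width of their band with $\pi$ known. Dropping the parametric model therefore costs nothing to first order.

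A bootstrap gives uniform validity and a rate. Let $\xi_i$ be independent standard normal variables, independent of the data, and put
$$
Z^*(x)=\sum_i\xi_i\hat\psi_i(x)\Big/\Big\{\sum_i\hat\psi_i^2(x)\Big\}^{1/2}.
$$
Let $\hat c_\alpha$ be the conditional $(1-\alpha)$-quantile of $\sup_x|Z^*(x)|$.

**Theorem 3.** *Under (A1)–(A5), the coverage probability of*
$$
\hat m(x)\pm(Nh)^{-1/2}\hat V^{1/2}(x)\,\hat c_\alpha \tag{4}
$$
*differs from $1-\alpha$ by at most $C\{k^{-1/4}+(nh^5\log n)^{1/2}\}$. With probability $1-O(k^{-1})$, its maximal width is at most $C\{\log n/(nh)\}^{1/2}$.*

The coverage error is polynomially small when $\gamma>1/5$ and $k$ is a small power of $n$.

### 2.2 Sharpness of the assumptions

Let $\mathcal P_a,\mathcal P_b,\mathcal P_c$ be the classes defined by (A1), (A2) and the corresponding part of (A4). Call $r$ *attainable* on a class $\mathcal P$ if some sequence of bands satisfies
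$$
\liminf_n\inf_{P\in\mathcal P}P(\text{the band covers $m$ on $[a_0,b_0]$ and has maximal width}\le n^{-r})>1/2 .
$$
Let $r^*(\mathcal P)$ be the supremum of the attainable $r$. The benchmark for complete data is $2/5$ (Stone (1980)).

**Theorem 4.** *Let $[a,b]=[-1,1]$ and let $L$ be sufficiently large.*

*(i) If $q>3$, then $r^*(\mathcal P_a)=2/5$. If $2<q<3$, then $r^*(\mathcal P_a)\le2(q-1)/(3q+1)<2/5$.*

*(ii) If $s_1+s_2>0$, then $r^*(\mathcal P_b)=\min(2/5,\,s_1+s_2)$.*

*(iii) $r^*(\mathcal P_c)=2/5$. Suppose, however, that a band has asymptotic coverage at least $1-\alpha$ uniformly over the class obtained from $\mathcal P_c$ by deleting (2). Then, at one fixed smooth distribution in $\mathcal P_c$, its maximal width exceeds a positive constant with probability at least $1-2\alpha-o(1)$.*

*In each of the three equalities, every exponent below $r^*$ is attained by (4) with $\alpha<1/2$ and suitable tuning.*

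The threshold $2/5$ in (ii) agrees with the one that Kennedy et al. (2024) found for twice differentiable treatment effects in dimension one.

### 2.3 Implementation

Take the quartic kernel and $h\asymp n^{-1/5}\log^{-1/4}n$, the order recommended by Cai et al. (2020). Take $\tau=1/3$ and $k=\lceil\exp(\log^{1/2}n)\rceil$. For large $n$, this single choice satisfies (A5) in case (a) with $q>3$, in case (b) with $s_1+s_2>2/5$, and in case (c). The user need not know which case holds, nor $L$ or $\mathcal Z$.

Step 3 is there for the cells next to a critical point in case (c), where our bias bound is too weak. In cases (a) and (b) it changes nothing, with probability tending to one.

## 3. Concluding Remarks

An SCB with the oracle width does not require a model for the selection probability. For a regression function with nondegenerate critical points, under the other conditions of (A4)(c), it requires no regularity of that probability beyond a positive lower bound.

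The results are asymptotic. The screening threshold was chosen for the proof, and finite sample performance has not been examined. We have also kept the assumption that $\pi$ is bounded away from zero. It remains open how degenerate the critical points may be before the oracle width is lost.

## Appendix

Write $\rho_t=(nt)^{-1/2}$ and $\rho_h=(nh)^{-1/2}$. Let $R$ be a power of $n$ with exponent strictly between $1/q$ and $(1-\tau)/2$. Assumption (A5) forces $q>3$ and gives
$$
t/h+\rho_t^2/\rho_h+R\rho_t+nR^{-q}=O(n^{-c}),\qquad t\le C\rho_t,\qquad R^{1-q}\le n^{-2/3}. \tag{A.1}
$$
A quantity is called *small* if it is $O(k^Cn^{-c})$. Only finitely many such bounds occur, and $\epsilon_0$ is chosen so that each is $O(k^{-2})$. Every power of $\log n$ is $o(k^\epsilon)$ for each $\epsilon>0$. "With high probability" (w.h.p.) means with probability $1-O(k^{-1})$, and $n$ is always large.

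Put $\varepsilon^\circ=\varepsilon1(|\varepsilon|\le R)$. By (A.1), w.h.p. $\varepsilon_i^\circ=\varepsilon_i$ for all $i$. Also $E(|\varepsilon-\varepsilon^\circ|\mid X)\le Ln^{-2/3}$.

The probability of a stratum is distributed as the $k$th smallest of $kJ-1$ independent uniform variables. By Chernoff's bound, outside an event of probability $2Je^{-ck}$,
$$
(2J)^{-1}\le P(Y\in I_j)\le2J^{-1}\quad\text{for all }j. \tag{A.2}
$$
Until the proof of Theorem 4, we condition on a pilot sample satisfying (A.2). All bounds and limits are uniform over such samples.

### A.1 Preliminary lemmas

Let $S$ be the index of the stratum containing $Y$. Put $w_j=1/P(\delta=1|S=j)\in[1,L]$, $w=w_S$ and $1_l=1(X\in Q_l)$. For a function $g=g(X,Y)$, define
$$
\theta_j(g)=E(g|S=j,\delta=1),\qquad\theta(g)=\theta_S(g),\qquad\psi(g)=\theta(g)+\delta w\{g-\theta(g)\}.
$$
Conditioning on $S$ gives
$$
E\psi(g)=E\theta(g)=E(\pi wg),\qquad E\psi(g)\psi(g')=E(\pi w^2gg')-E\{(w-1)\theta(g)\theta(g')\}. \tag{A.3}
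$$
Since $E\psi^2(g)=E\theta^2(g)+E[w\{\theta(g^2)-\theta^2(g)\}]$, we have
$$
L^{-1}Eg^2\le E\theta(g^2)\le E\psi^2(g)\le L^2Eg^2. \tag{A.4}
$$
Let $P_N$ denote the average over $i\le N$. Let $\hat w_j,\hat\theta_j(g),\hat\psi(g)$ be the empirical versions of $w_j,\theta_j(g),\psi(g)$. Put
$$
\hat Eg=P_N(\delta\hat wg),\qquad \Delta(g)=(Eg^2\log n/n)^{1/2}+\|g\|_\infty\log n/n .
$$

**Lemma A.1.** *For any deterministic family of at most $n^C$ bounded functions $g$, w.h.p. all its members satisfy*

*(i) $|P_N\psi(g)-E\psi(g)|\le C\Delta(g)$ and $P_Ng^2\le C(Eg^2+\|g\|_\infty^2\log n/n)$;*

*(ii) $|\hat Eg-P_N\psi(g)|\le Ck^{-1}\Delta(g)\log^{1/2}n$;*

*(iii) $P_N\{\hat\psi(g)-\psi(g)\}^2\le C(k^{-2}Eg^2+k^2\|g\|_\infty^2/n)\log n$.*

*Moreover, w.h.p. $P_N\hat\psi^2(g)\le CP_N(\delta g^2)$ for every function $g$.*

**Proof.** Part (i) follows from Bernstein's inequality and a union bound. The same argument shows that w.h.p. each stratum contains at most $Ck^2$ observations and at least $ck^2$ complete cases, and that $\max_j|\hat w_j-w_j|\le Ck^{-1}\log^{1/2}n$. This event depends only on $(S_i,\delta_i)_{i\le N}$. On it, the last assertion follows from Jensen's inequality within strata.

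In each stratum, the weights $\delta_i\hat w$ add up to the number of observations. Hence
$$
\hat Eg-P_N\psi(g)=P_N[\delta(\hat w-w)\{g-\theta(g)\}].
$$
Given $(S_i,\delta_i)_{i\le N}$, the summands are independent and centered. Their variances add up to at most $C\log n\sum_j\theta_j(g^2)\le Ck^{-2}nEg^2\log n$. Bernstein's inequality gives (ii).

For (iii), write
$$
\hat\psi-\psi=(1-\delta\hat w)(\hat\theta-\theta)+\delta(\hat w-w)(g-\theta).
$$
The second term is handled by (i) applied to $g-\theta$. The first has empirical second moment at most $Ck^2n^{-1}\sum_j(\hat\theta_j-\theta_j)^2$. Conditionally, the terms of this sum are independent and bounded by $4\|g\|_\infty^2$, with total mean at most $Ck^{-2}JEg^2$. By Bernstein's inequality the sum is at most $C(k^{-2}JEg^2+\|g\|_\infty^2\log n)$. ∎

The families indexed by $x$ below are Lipschitz in $x$ with constants at most $n^C$. Passing to a grid of polynomial size therefore makes these bounds uniform in $x$.

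The next lemma contains the only use of (A4). It controls the bias due to stratification,
$$
B_l=t^{-1}E(\pi w\varepsilon1_l)=t^{-1}E\{(\pi w-1)\varepsilon1_l\}.
$$

**Lemma A.2.** *There is a set $\mathcal B$ of at most $C$ cells, empty in cases (a) and (b), such that $\max_{l\notin\mathcal B}|B_l|\le Ck^3\rho_t$, and $\rho_h^{-1}\sup_x\sum_{l\notin\mathcal B}\omega_l(x)|B_l|$ is small.*

**Proof.** On $I_j$, the function $\pi w_j-1$ has mean zero under the law of $Y$ and is bounded by $L\operatorname{osc}(\pi;I_j)$. At most two strata meet $[-r,r]$ without lying inside it.

*Case (a).* Let $W\subset[a_1,b_1]$ be an interval of length $\ell\ge t$. On $\{|Y|\le r\}$ we use $|\varepsilon|\le r+L$, (A.2) and the variation bound. On $\{|Y|>r\}$ we use the moment bound. For large $r$, this gives
$$
E\{|\pi w-1||\varepsilon|1(X\in W)\}\le C(r^2/J+\ell r^{1-q}).
$$
With $r=(n\ell)^{1/(q+1)}$, the right side is at most $Ck^2\ell(n\ell)^{-(q-1)/(q+1)}$. Here $(q-1)/(q+1)>1/2$. Taking $W=Q_l$ and $W=[x-2h,x+2h]$ proves the two claims.

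*A bound for cases (b) and (c).* Let $r=\log^2n$, and let $\Lambda$ denote any constant multiple of a power of $\log n$. Then $B_l=E\{(\pi w-1)\mu_l(Y)\}$, where
$$
\mu_l(y)=t^{-1}\int_{Q_l}\{y-m(u)\}f_{X|Y}(u|y)\,du .
$$
We have $|\mu_l|\le\Lambda$ on $[-r,r]$. By the exponential moment bound, the event $\{|Y|>r\}$ contributes $O(1/n)$ to $B_l$. Hence, for any function $\tilde\mu$,
$$
|B_l|\le\frac CJ\sum_{I_j\subset[-r,r]}\operatorname{osc}(\pi;I_j)\operatorname{osc}(\tilde\mu;I_j)+C\operatorname*{ess\,sup}_{[-r,r]}|\mu_l-\tilde\mu|+\frac\Lambda J. \tag{A.5}
$$

*Case (b).* Take $\tilde\mu=\mu_l$ and $s=\min(s_1+s_2,1)$. The product of the oscillations is at most $\Lambda|I_j|^s$, and the lengths $|I_j|$ add up to at most $2r$. By concavity, $|B_l|\le\Lambda J^{-s}\le Ck^3n^{-s}$. Both claims follow from $s>(1-\gamma)/2$.

*Case (c).* Let $W=[u_0,u_1]\subset[a,b]$ be at distance at least $d>0$ from $\mathcal Z$. Let $\phi(u,e)$ be either $f(u,e)$ or $ef(u,e)$, and put
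$$
F_W(y)=\int_W\phi(u,y-m(u))\,du .
$$
For a smooth, compactly supported $\chi$,
$$
\int F_W(y)\chi'(y)\,dy=\int\!\!\int_W\frac{\phi(u,e)}{m'(u)}\,\partial_u\{\chi(m(u)+e)\}\,du\,de .
$$
Integrate by parts in $u$ and return to the variable $y=m(u)+e$. Condition (1) justifies Fubini's theorem. It follows that $F_W$ has the weak derivative
$$
F_W'(y)=-\Big[\frac{\phi(u,y-m(u))}{m'(u)}\Big]_{u=u_0}^{u=u_1}+\int_W\Big\{\frac{(\partial_1\phi)(u,y-m(u))}{m'(u)}-\frac{\phi(u,y-m(u))\,m''(u)}{m'(u)^2}\Big\}du ,
$$
where $\partial_1$ acts on the first argument only. By (2), $|m'|^{-1}\le L/d$ on $W$ and $\int_W|m'|^{-2}\le C/d$. Thus $F_W$ has an absolutely continuous version, which we use from now on, and by (1),
$$
|F_W'|\le\Lambda f_Y/d\quad\text{a.e. on }[-r,r]. \tag{A.6}
$$

Let $f^\circ$ be the sum of the $F_W$, with $\phi=f$, over the at most $L+1$ intervals on which $\operatorname{dist}(u,\mathcal Z)\ge n^{-1/2}$. By (1) and (A.6), a.e. on $[-r,r]$,
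$$
0\le f_Y-f^\circ\le\Lambda n^{-1/2}f_Y,\qquad|(f^\circ)'|\le\Lambda n^{1/2}f^\circ .
$$
By Gronwall's inequality, $f^\circ$ is either positive or identically zero on $[-r,r]$. It is positive because $P(|Y|\le r)>0$.

Let $d_l=\operatorname{dist}(Q_l,\mathcal Z)$ and $\mathcal B=\{l:d_l<t\}$. For $l\notin\mathcal B$, take $\tilde\mu=F_{Q_l}/(tf^\circ)$ with $\phi=ef$. Since $\mu_l=F_{Q_l}/(tf_Y)$ a.e., we get
$$
|\mu_l-\tilde\mu|\le\Lambda n^{-1/2},\qquad|\tilde\mu'|\le\Lambda\{(td_l)^{-1}+n^{1/2}\}\quad\text{a.e. on }[-r,r].
$$
Now (A.5), with $\operatorname{osc}(\pi;I_j)\le1$, gives
$$
|B_l|\le Ck^3\{(ntd_l)^{-1}+n^{-1/2}\}.
$$
As $d_l\ge t\asymp n^{-1/3}$, this is at most $Ck^3\rho_t$. Finally, $\sum_{l\notin\mathcal B}d_l^{-1}\le Ct^{-1}\log n$ and $\omega_l\le Ct/h$, so
$$
\rho_h^{-1}\sum_{l\notin\mathcal B}\omega_l(x)|B_l|\le Ck^3(\rho_ht^{-1}\log n+h^{1/2}).
$$
This is small because $\gamma<1/3$. ∎

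Put $p_l=E(\pi w1_l)\asymp t$ and $e_l=\hat E(\varepsilon^\circ1_l)/p_l$.

**Lemma A.3.** *W.h.p., all cells within distance $2h$ of $[a_0,b_0]$ satisfy*
$$
|\hat p_l/p_l-1|\le C\rho_t\log^{1/2}n,\qquad|\tilde Y_l-m(x_l)|\le2k^4\rho_t,
$$
*and those outside $\mathcal B$ also satisfy $|\tilde Y_l-m(\bar X_l)-e_l|\le Ck^4\rho_t^2$.*

**Proof.** By (A.1), both $\Delta(1_l)$ and $\Delta(\varepsilon^\circ1_l)$ are at most $Ct\rho_t\log^{1/2}n$. Lemma A.1 gives the bound on $\hat p_l$ for every cell. Together with Lemma A.2, it gives $|e_l|\le Ck^3\rho_t$ for $l\notin\mathcal B$. For these $l$, Taylor's formula yields
$$
\bar Y_l-m(\bar X_l)=e_lp_l/\hat p_l+O(t^2)=e_l+O(k^4\rho_t^2).
$$
Consequently, for any $l$, all but $O(1)$ of $\bar Y_{l-k},\dots,\bar Y_{l+k}$ lie within $Ck^3\rho_t$ of $m(x_l)$. So does their median $M_l$. Step 3 therefore leaves the cells outside $\mathcal B$ unchanged. In every cell it guarantees $|\tilde Y_l-M_l|\le k^4\rho_t$. ∎

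Define
$$
g_x=\varepsilon^\circ\sum_{l\notin\mathcal B}\omega_l(x)p_l^{-1}1_l,\qquad\zeta(x)=\psi(g_x)-E\psi(g_x), \tag{A.7}
$$
and let $\zeta_i(x)$ be the value of $\zeta(x)$ at the $i$th observation. By (A1), (A2), (A.1) and (A.4),
$$
\|g_x\|_\infty\le CR/h,\quad E|g_x|\le C,\quad Eg_x^2\asymp E\zeta^2(x)\asymp1/h,\quad\Delta(g_x)\le C\rho_h\log^{1/2}n. \tag{A.8}
$$

**Lemma A.4.** *W.h.p.,*
$$
\sup_{x,x'}h\Big|N^{-1}\sum_i\hat\psi_i(x)\hat\psi_i(x')-E\zeta(x)\zeta(x')\Big|\le Ck^{-1}\log^{1/2}n .
$$

**Proof.** Let $\hat g_x$ be the function whose values are $\hat g_i(x)$. By Lemma A.3, at the observations in a cell outside $\mathcal B$,
$$
|\hat g_x-g_x|\le Ch^{-1}k^4\rho_t(1+|\varepsilon^\circ|).
$$
In a cell of $\mathcal B$, the same bound holds without the factor $k^4\rho_t$. By Lemma A.1(i), $P_N\{(1+|\varepsilon^\circ|)^21_l\}\le Ct$. The last assertion of that lemma then gives
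$$
hP_N\hat\psi^2(\hat g_x-g_x)\le C(k^8\rho_t^2+t/h),
$$
which is small. Lemma A.1(iii) and (A.8) now yield
$$
hN^{-1}\sum_i\{\hat\psi_i(x)-\zeta_i(x)\}^2\le Ck^{-2}\log n .
$$
The variable $h\zeta(x)\zeta(x')$ has supremum and second moment at most $CR^2/h$. By Bernstein's inequality, its average is uniformly within $CR\rho_h\log^{1/2}n$ of its mean, and this is small. The Cauchy–Schwarz inequality completes the proof. ∎

### A.2 Extreme value distribution of the approximating Gaussian process

In this subsection the distribution is fixed and satisfies (A6).

**Lemma A.5.** *Let $(c_l)$ be bounded coefficients, at most $Ch/t$ of them nonzero, and let $G=\varepsilon^\circ\sum_{l\notin\mathcal B}c_l(t/p_l)1_l$. Uniformly over such coefficients,*
$$
\operatorname{var}\psi(G)=t\sum_lc_l^2v(x_l)+o(h).
$$
*The function $v$ is continuous and positive on $[a_1,b_1]$.*

**Proof.** Put $f_x(y)=f(x,y-m(x))$. By (A6) and the continuity of translations, $x\mapsto f_x$ is uniformly continuous in $L^1$. With the moment bound, this shows that $f_X$ and $v$ are continuous. Also $v\ge L^{-2}$.

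Given $\epsilon>0$, choose $\ell>0$ so that $\|f_x-f_{x'}\|_1\le\epsilon$ whenever $|x-x'|\le\ell$. Averaging over $x'$ in an interval of length $\ell$ gives $\int_Af_x\le\epsilon+P(Y\in A)/\ell$ for every Borel set $A$. By Hölder's inequality,
$$
\sup_{x\in[a_1,b_1]}E\{(1+\varepsilon^2)1(Y\in A)|X=x\}\to0\quad\text{as }P(Y\in A)\to0. \tag{A.9}
$$

On the scale of the uniform variable $F_Y(Y)$, the strata are intervals of length at most $2/J$, and $1/w$ is the average of $\pi$ over each. Approximating $\pi$ in $L^1$ by a continuous function on this scale shows that $E|\pi w-1|\to0$. With (A.9), it follows that, uniformly in $l$,
$$
p_l=tf_X(x_l)+o(t),\qquad E\{\pi w^2(\varepsilon^\circ)^21_l\}=tf_X^2(x_l)v(x_l)+o(t).
$$
The cells in $\mathcal B$ contribute $O(t)$ to the claimed sum, and $\{E\psi(G)\}^2=O(h^2)$. By (A.3), it remains to show that $E\theta^2(G)=o(h)$.

Let $1_W$ indicate that $X$ lies in a cell with $c_l\ne0$. Let $A$ be the union of the strata on which $\theta(1_W)>h^{1/2}$. Markov's inequality gives $P(Y\in A)\le Ch^{1/2}$. Since $\theta^2(G)\le\theta(1_W)\theta(G^2)$, (A.9) gives
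$$
E\theta^2(G)\le Ch^{3/2}+CE\{\varepsilon^21_W1(Y\in A)\}=o(h).\qquad∎
$$

Let $Z$ be a centered Gaussian process whose covariance is the correlation function of $\zeta$. Write $\|Z\|=\sup_x|Z(x)|$ and $u(z)=b_h+z/a_h$.

**Lemma A.6.** *For every $z$, $P\{\|Z\|\le u(z)\}\to\exp(-2e^{-z})$.*

**Proof.** Index $Z$ by $s=x/h$, and denote its covariance by $\Gamma_n(s,s')$. Let $Z_0$ be a centered stationary Gaussian process on the same interval, with covariance
$$
\Gamma(s)=\lambda^{-1}(K)\int K(y)K(y+s)\,dy .
$$
Then $\Gamma(s)=1-C(K)s^2/2+o(s^2)$ at zero, $0\le\Gamma(s)<1$ for $s\neq0$, and $\Gamma(s)=0$ for $|s|\ge2$. For $Z_0$, the assertion is the classical limit of Bickel and Rosenblatt (1973). We transfer it to $Z$.

*Correlations.* For $0<|s-s'|\le3$, consider the two functions
$$
K(\cdot-s)\qquad\text{and}\qquad\{K(\cdot-s')-K(\cdot-s)\}/|s-s'| .
$$
Up to sign, the second is an average of translates of $K'$. Riemann sums of their products therefore converge uniformly in $s,s'$. By Lemma A.5 and polarization, $h/v(x)$ times the covariance matrix of $\zeta(x)$ and $\{\zeta(x')-\zeta(x)\}/|s-s'|$ equals the Gram matrix of these functions plus $o(1)$.

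The Gram determinant is $\lambda^2(K)\{1-\Gamma^2(s-s')\}/|s-s'|^2$, which is bounded away from zero. Comparing determinants gives $1-\Gamma_n^2=\{1+o(1)\}(1-\Gamma^2)$. Comparing entries gives $\Gamma_n=\Gamma+o(1)$. Hence, uniformly,
$$
|\Gamma_n(s,s')-\Gamma(s-s')|=o(1)|s-s'|^2,\qquad|s-s'|\le3. \tag{A.10}
$$

For $|s-s'|>3$, Lemma A.5 and polarization give $\Gamma_n(s,s')=o(1)$ uniformly. Fix $\kappa\in(0,1)$ and take a grid of mesh $\eta=\kappa/a_h$. Summing over the grid, $\sum_{s'}|g_{x'}|\le C|\varepsilon|/(h\eta)$. Also $g_xg_{x'}=0$ when $|s-s'|>3$. Summing the covariances in (A.3) and then applying the Cauchy–Schwarz inequality gives
$$
\sum_{s':|s-s'|>3}|\Gamma_n(s,s')|\le Ch\,(Eg_x^2)^{1/2}(h\eta)^{-1}\le Ch^{-1/2}/\eta. \tag{A.11}
$$

*Comparison on the grid.* Let $u=u(z)$, so that $e^{-u^2/2}\asymp h$. By the two-sided normal comparison inequality (Leadbetter et al. (1983), Theorem 11.1.2), the probabilities that $|Z|\le u$ and that $|Z_0|\le u$ on the whole grid differ by at most
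$$
C\sum_{s\ne s'}\frac{|\Gamma_n-\Gamma|}{(1-\bar\Gamma^2)^{1/2}}\exp\Big(-\frac{u^2}{1+\bar\Gamma}\Big),\qquad\bar\Gamma=\max(|\Gamma_n|,|\Gamma|).
$$
There are $O\{1/(h\eta)\}$ grid points. By (A.10), pairs at distance at most 3 contribute $o(1)\sum_{j\ge1}je^{-c\kappa^2j^2}=o(1)$. By (A.11), the other pairs contribute at most $Ch^{-3/2}\eta^{-2}h^{2-o(1)}=o(1)$.

*Removing the grid.* Let $U$ be $Z$ or $Z_0$, and let $s$ be a grid point. On $[s,s+\eta]$, the process $U(s')-E\{U(s')|U(s)\}$ is independent of $U(s)$ and vanishes at $s$. By (A.10) it is Lipschitz in $L^2$ with a bounded constant. By the Dudley and Borell inequalities, its maximal absolute value is $\eta\Xi$, where $P(\Xi>y)\le Ce^{-cy^2}$.

Suppose that $|U(s)|\le u(z-\kappa^{1/2})$, while $|U|$ exceeds $u$ somewhere on $[s,s+\eta]$. Then $\Xi>\kappa^{-1/2}$ and $u-\eta\Xi<|U(s)|\le u$. This has probability at most
$$
Cu^{-1}e^{-u^2/2}E\{e^{2\kappa\Xi}1(\Xi>\kappa^{-1/2})\}.
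$$
The sum over the grid is at most $C\kappa^{-1}e^{-c/\kappa}$, uniformly for $z$ in compact sets. Therefore
$$
P\{\|Z\|\le u(z)\}\le P\{\|Z_0\|\le u(z+\kappa^{1/2})\}+C\kappa^{-1}e^{-c/\kappa}+o(1),
$$
and the same holds with $Z$ and $Z_0$ exchanged. Let $n\to\infty$ and then $\kappa\to0$. ∎

### A.3 Proofs of the theorems in Section 2

**Proof of Theorem 1.** Put $u_l=(\bar X_l-x)/h$ and $S_\nu=\sum_l\omega_lu_l^\nu$. Then $S_\nu=\int u^\nu K(u)\,du+O(t/h)$ for $\nu=0,1,2$. We have $\hat m(x)=\sum_l\hat\omega_l\tilde Y_l$, where
$$
\hat\omega_l=\omega_l\frac{S_2-S_1u_l}{S_0S_2-S_1^2}=\omega_l\{1+O(t/h)\}.
$$
These weights reproduce linear functions, so $\sum_l\hat\omega_lm(\bar X_l)=m(x)+O(h^2)$. The cells in $\mathcal B$ have total weight $O(t/h)$, and $\sum_{l\notin\mathcal B}\omega_le_l=\hat Eg_x$. By Lemma A.3, w.h.p. and uniformly in $x$,
$$
\hat m(x)-m(x)=\hat Eg_x+O(h^2+k^4\rho_tt/h+k^4\rho_t^2).
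$$
Since $\rho_tt/h=\rho_h(t/h)^{1/2}$, the last two error terms are $\rho_h$ times a small quantity. By Lemma A.2, so is
$$
|E\psi(g_x)|\le C\sum_{l\notin\mathcal B}\omega_l|B_l|+Cn^{-2/3}.
$$
Finally, Lemma A.1(ii) and (A.8) give $|\hat Eg_x-P_N\psi(g_x)|\le Ck^{-1}\rho_h\log n$. ∎

**Proof of Theorems 2 and 3.** We use three published results. Each concerns the maximal absolute coordinate of a centered vector in $\mathbb R^p$, $p\ge3$, with unit variances.

1. For a normalized sum of $N$ i.i.d. such vectors with coordinates bounded by $B$, the Kolmogorov distance between this maximum and its Gaussian counterpart is at most $C\{B^2\log^7(pN)/N\}^{1/6}$ (Chernozhukov et al. (2017), Proposition 2.1).
2. For a Gaussian vector, the maximum falls in any interval of length $\epsilon$ with probability at most $C\epsilon\log^{1/2}p$ (Nazarov's inequality; ibid., Lemma A.1).
3. If the covariances of two Gaussian vectors differ entrywise by at most $\epsilon<1$, the Kolmogorov distance between their maxima is at most $C\epsilon^{1/3}\log^{2/3}(p/\epsilon)$ (Chernozhukov et al. (2015), Theorem 2).

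Let $Z_N(x)=N^{1/2}P_N\zeta(x)/\{E\zeta^2(x)\}^{1/2}$. By Lemma A.1(i), w.h.p. $\|Z_N\|\le C\log^{1/2}n$. Theorem 1 and Lemma A.4 then give, w.h.p.,
$$
\big|T_n-\|Z_N\|\big|\le C\{k^{-1}\log n+(nh^5)^{1/2}\}. \tag{A.12}
$$

Each of $Z_N$, $Z$ and $Z^*$ is a linear combination of the $\omega_l(x)$ divided by a normalizer that is bounded below. For $Z^*$ we work conditionally on the data, on the event of Lemmas A.3 and A.4. With probability $1-O(1/n)$, the coefficients and the Lipschitz constants are at most $n^C$. The three suprema may therefore be replaced by maxima over a common grid of polynomial size, with error $O(1/n)$.

Apply result 1 with $B=CRh^{-1/2}$; the resulting bound is small. Combine it with (A.12) and result 2. Let $F$ be the distribution function of $\|Z\|$, and let $\eta_n=C\{k^{-1/4}+(nh^5\log n)^{1/2}\}$. Then
$$
\sup_u|P(T_n\le u)-F(u)|\le\eta_n, \tag{A.13}
$$
and no jump of $F$ exceeds $\eta_n$. The limit law in Theorem 2 follows from (A.13) and Lemma A.6. The assertion about $\hat V$ follows from Lemma A.4 and from Lemma A.5 with $c_l=K\{(x_l-x)/h\}$.

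By Lemma A.4 and result 3, w.h.p. the conditional distribution function of $\|Z^*\|$ is uniformly within $\eta_n$ of $F$. Hence, w.h.p.,
$$
F^{-1}(1-\alpha-2\eta_n)\le\hat c_\alpha\le F^{-1}(1-\alpha+2\eta_n).
$$
With (A.13), this gives $|P(T_n\le\hat c_\alpha)-(1-\alpha)|\le C\eta_n$. A union bound over the grid gives $\hat c_\alpha\le C\log^{1/2}n$, and Lemma A.4 gives $\hat V\le C$. This proves Theorem 3. ∎

**Proof of Theorem 4.** *Attainability.* For $\mathcal P_a$ with $q>3$ and for $\mathcal P_c$, apply Theorem 3 with $\tau=1/3$ and $\gamma$ slightly above $1/5$. For $\mathcal P_b$, take $(1-\gamma)/2$ slightly below $\min(2/5,s_1+s_2)$, and take $\tau$ between $\max(\gamma,1/3)$ and $(1+\gamma)/2$. In cases (b) and (c), the exponential moment allows $q$ to be taken as large as (A5) requires.

For the converses, suppose that two priors on a class induce laws of the data whose total variation distance tends to zero. Suppose also that, under these priors, the value of $m$ at some point of $[a_0,b_0]$ concentrates on two sets more than $n^{-r}$ apart. An interval of length $n^{-r}$ cannot meet both sets, so $r$ is not attainable.

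Fix a nonzero $x_0\in(a_0,b_0)$. Let $\phi_0$ be an even $C^\infty$ density that is positive exactly on $(-1,1)$.

*The bound $2/5$.* Let $X$ be uniform, $\varepsilon$ an independent standard normal variable, and $\pi\equiv1$. Compare $m(x)=x$ with $m(x)=x+\eta^2\phi_0\{(x-x_0)/\eta\}$, where $\eta=n^{-1/5}/\log n$. Both laws lie in all three classes. The Kullback–Leibler divergence between the samples is $O(n\eta^5)\to0$. Thus $r^*\le2/5$.

*The bound $s_1+s_2$.* We may assume $s_1+s_2<2/5$. Fix an integer $D$. The function $(1-\xi^2)^{-1/2}$ is not a polynomial. By the Hahn–Banach theorem, some signed measure on $[0,1/2]$ annihilates the polynomials of degree at most $D$ but not this function. Its normalized positive and negative parts are probability measures $\nu_0,\nu_1$ with the same first $D$ moments, for which the numbers $\vartheta_\iota=\int(1-\xi^2)^{-1/2}d\nu_\iota$ differ.

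Divide $[-1,1]$ into $2H$ intervals of length $1/H$. On the $j$th, put $z(y)=1+\xi_j\sin(2\pi_0Hy)$, where the $\xi_j$ are i.i.d. from $\nu_\iota$. Let $A=H^{-s_1}$ and $B=H^{-s_2}/4$. For an even density $\phi$ on $[-1,1]$ and $|y|\le1$, define
$$
f_Y(y)=\frac{2z(y)+A}{4+2A},\qquad\pi(y)=\frac{z(y)}{2z(y)+A},\qquad f_{X|Y}(x|y)=\phi(x)\Big\{1+\frac{Bxy}{z(y)}\Big\}. \tag{A.14}
$$
Extend the last two functions by constancy in $y$. We have $1/2\le z\le3/2$ and $|z(y)-z(y')|\le\min(1,4H|y-y'|)$. With $\phi=1/2$, these laws therefore lie in $\mathcal P_b$. In particular, $m$ is a ratio of affine functions whose denominator is bounded below.

An incomplete case has density $(z+A)/(4+2A)$, and a complete case has density $\phi(x)(z+Bxy)/(4+2A)$. Both are affine in $\xi_j$. The two mixture densities of the sample thus coincide wherever no interval contains more than $D$ responses. Each interval has probability $1/(2H)$. The total variation distance is therefore at most $2H\{n/(2H)\}^{D+1}$, which tends to zero for $H=\lceil n^{1+2/D}\rceil$.

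On the other hand, the joint density of $(X,Y)$ is
$$
\phi(x)\{2z+A+2Bxy+ABxy/z\}/(4+2A). \tag{A.15}
$$
The average of $1/z$ over the $j$th interval is $(1-\xi_j^2)^{-1/2}$. By Chebyshev's inequality, $\int y/z\to0$ and $\int y^2/z\to2\vartheta_\iota/3$ in prior probability. Also $\int yz=O(1/H)=o(AB)$. Hence
$$
m(x_0)=\frac{4Bx_0+2ABx_0\vartheta_\iota}{3(4+2A)}+o_p(AB).
$$
The separation is of order $H^{-(s_1+s_2)}$. Letting $D\to\infty$ proves (ii).

*The case $2<q<3$.* Let $(U,V,\delta)$ have the law (A.14) with $s_1=s_2=0$ and $\phi=\phi_0$. Put $\eta=H^{(1-q)/2}$ and $p=\eta H^{-q}$. With probability $p$, set $X=x_0+\eta U$ and $Y=H(3+V)$, and keep this $\delta$. Otherwise, draw $(X,Y)$ uniformly from $[-1,1]^2$. Set $\pi=1/3$ outside $[2H,4H]$. With $u=(x-x_0)/\eta$,
$$
f_X(x)=\frac{1-p}2+H^{-q}f_U(u),\qquad m(x)f_X(x)=\eta^2\int(3+y)f_{U,V}(u,y)\,dy .
$$
Thus $m$ and its first two derivatives, $E(|\varepsilon|^q|X)$, and the Lipschitz constant of $\pi$ are all bounded. The laws lie in $\mathcal P_a$.

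By (A.15), the two priors separate $m(x_0+\eta/2)$ by an amount of order $H^{1-q}$. Each of the $2H$ intervals now has probability $H^{-(3q+1)/2}/2$. Take $H=\lceil n^{2/(3q+1)+\epsilon}\rceil$. For $D$ large enough, with probability tending to one no interval holds more than $D$ responses. Letting $\epsilon\to0$ proves (i).

*Deleting (2).* Let $\varphi$ be the standard normal density. Let $P_1$ have $\pi\equiv1/2$ and joint density $\frac12\varphi(y)\{1+x\sin(y)/8\}$. Then $m(x)=x/(8\sqrt e)$ and $P_1\in\mathcal P_c$.

Divide the range of $|Y|$ into $n^3$ equiprobable intervals. On the $j$th, put $\varsigma(y)=\xi_j\operatorname{sign}(y)$, where the $\xi_j$ are independent random signs. Let $P_\xi$ have
$$
f_{X,Y}(x,y)=\tfrac12\varphi(y)\{1+x\varsigma(y)\sin(y)/2\},\qquad\pi(y)=\tfrac12\{1+\varsigma(y)/4\}.
$$
Since $\varsigma$ is odd, $m\equiv0$. Hence $P_\xi$ satisfies every condition of $\mathcal P_c$ except (2).

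Because $\varsigma^2=1$, the average over $\xi$ of the density of one observation is its density under $P_1$. The mixture of the $P_\xi^n$ therefore agrees with $P_1^n$ on samples in which no two $|Y_i|$ share an interval. The remaining samples have probability at most $1/n$.

It follows that under $P_1$ the band contains both $0$ and $x_0/(8\sqrt e)$ at $x_0$, with probability at least $1-2\alpha-o(1)$. This proves (iii). ∎
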